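\documentclass{article}

\usepackage[round,comma]{natbib}
\usepackage{fullpage}
\usepackage[ruled]{algorithm2e}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{dsfont}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\E}[1]{\mathbb E\left[#1\right]}
\newcommand{\Et}[1]{\mathbb E_t\left[#1\right]}
\newcommand{\PP}{\mathbb P}
\newcommand{\lr}[1]{\left(#1\right)}
\newcommand{\II}{\mathds 1}
\newcommand{\V}{\mathcal V}

\title{Bandits with Side Observations at Unknown Rates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In an adversarial bandit game with Erd\H os--R\'enyi side observations, every arm that is not played on round $t$ reveals its loss with probability $r_t$. The rate $r_t$ changes arbitrarily and is never disclosed. Koc\'ak, Neu, and Valko (2016) showed how to use these observations when every $r_t$ is large enough, and asked whether this assumption can be removed. We remove it, and we determine the minimax regret of every sequence of rates up to a universal constant. One algorithm, which knows neither the rates nor the horizon, attains it for all sequences. For $N$ arms, $T$ rounds, and a constant rate $r$, the minimax regret is $\Theta\big(\min\{T,\sqrt{T\ln(1+Nr)/r}\}\big)$.
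\end{abstract}

\section{Motivation}

A bandit player sometimes receives feedback that it did not ask for. For example, a retailer who tries one supplier may hear how a few others performed on the same day, and the amount of such news may vary widely from day to day. \citet{KNV16} modeled this by letting each unplayed arm reveal its loss independently with an unknown probability $r_t$. The difficulty is that importance weighting appears to require $r_t$, and a single round says little about a small $r_t$. Their guarantee assumes $r_t\ge\frac{\ln T}{2N-2}$ on every round, and they left the case of unrestricted rates as an open problem.

We solve this problem with an idea from advice-efficient prediction. There, \citet{SBC13} follow one expert, inspect $M-1$ others drawn uniformly without replacement, and divide each observed loss by its inclusion probability. In our game the player has no say in what is revealed. However, once we condition on the \emph{number} of revealed losses, the revealed arms form exactly such a sample, whatever $r_t$ is. The advice-efficient estimate can therefore be used with $M$ read off the feedback. We combine it with a new rule for tuning learning rates and obtain the optimal regret for each individual sequence of rates.

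\section{Setting and Notations}

There are $N\ge2$ arms, indexed by $h$, and $T$ rounds. Before the game the environment fixes losses $\ell_t(h)\in[0,1]$ and rates $r=(r_1,\dots,r_T)\in[0,1]^T$. On round $t$ the player draws an arm $H_t$ and suffers $\ell_t(H_t)$. It then observes a set $O_t$ of arms together with their losses. The set contains $H_t$, and it contains each other arm independently with probability $r_t$. The expected regret is
\[
R_T=\max_h\E{\sum_{t=1}^T\big(\ell_t(H_t)-\ell_t(h)\big)}.
\]
We write $M_t=|O_t|$, $\rho_t=\frac{M_t-1}{N-1}$, and $\rho=(\rho_1,\dots,\rho_T)$. We also write $x_+=\max\{x,0\}$ and $x_-=(-x)_+$.

Let $J=\lfloor\log_2N\rfloor$ and $z_j=2^{j-J}$ for $0\le j\le J$, so that $1/N\le z_0<2/N$ and $z_J=1$. For a set $I$ of rounds, let
\[
V_j(I;r)=\max\Big\{\sum_{t\in I}\varepsilon_t\;:\;\varepsilon_t\in[0,1],\ \sum_{t\in I}\varepsilon_t^2(z_j+r_t)\le1\Big\}.
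\]
The quantity that governs the game is
\begin{equation}
\label{eq:V}
\V(r)=\max_{I_0,\dots,I_{J-1}}\ \sum_{j=0}^{J-1}V_j(I_j;r),
\end{equation}
where the maximum is over partitions of $\{1,\dots,T\}$ into consecutive, possibly empty, intervals $I_0,\dots,I_{J-1}$, in this order. We call these intervals phases. Informally, $\varepsilon_t$ is the advantage of a hidden best arm, $z_j$ is the weight that the player can give this arm in phase $j$, and each phase leaks a constant amount of information about it.

\section{Main Result}

Algorithm \ref{algo} keeps thresholds $U_t(0)<\dots<U_t(J)$. We put $U_t(-1)=0$ and denote the gaps by $b_t(j)=U_t(j)-U_t(j-1)$. The update ensures that $b_t(j)\ge1$. Call $(0,z_0]$ layer $0$ and $(z_{j-1},z_j]$ layer $j$, for $1\le j\le J$. The thresholds define a continuous function $u_t:(0,1]\to\mathbb R$, which is affine in $\log_2z$ on every layer, by
\[
u_t(z_j)=17\big(U_t(j)+U_t(\min\{j+2,J\})\big),\qquad
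u_t(z)=u_t(z_0)+17\,U_t(0)\log_2\frac z{z_0}\quad\text{for }z\le z_0.
\]
On layer $j$ the slope of $u_t$ with respect to $\log_2z$ is at least $17b_t(j)$. Thus $u_t$ is strictly increasing and tends to $-\infty$ at $0$, so the first step of each round has a unique solution. The algorithm can be viewed as exponential weighting in which the learning rate depends on the layer of an arm's weight.

\begin{algorithm}[ht]
Set $\hat L_0(h)=0$ for all $h$, and $U_0(j)=j+1$ for $0\le j\le J$.\\
\For{$t=1,2,\dots$}{
Find $\lambda_t\in\mathbb R$ and a positive probability vector $q_t$ such that, for all $h$,
\[
u_{t-1}(q_t(h))=\lambda_t-\hat L_{t-1}(h).
\]
Play $H_t\sim q_t$, observe the losses in $O_t$, and set $\rho_t=(|O_t|-1)/(N-1)$.\\
For all $h$, set
\[
\hat\ell_t(h)=\frac{\ell_t(h)\,\II\{h\in O_t\}}{q_t(h)+(1-q_t(h))\rho_t},\qquad \hat L_t(h)=\hat L_{t-1}(h)+\hat\ell_t(h).
\]
For $j=0,\dots,J$ in this order, set
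\[
\delta_t(j)=\min\Big\{1,\frac1{b_{t-1}(j)(z_j+\rho_t)}\Big\},\qquad
U_t(j)=\max\big\{U_{t-1}(j)+\delta_t(j),\ U_t(j-1)+1\big\}.
\]
}
\caption{Bandits with side observations at unknown rates.}
\label{algo}
\end{algorithm}

\begin{theorem}
\label{thm:main}
There are universal constants $c,C>0$ such that the following holds for all $N\ge2$, $T\ge1$, and $r\in[0,1]^T$.
\begin{enumerate}
\item[(a)] For all losses, Algorithm \ref{algo} has $R_T\le C\,\V(r)$.
\item[(b)] For every player, even one that knows $T$ and $r$ in advance, there are losses for which $R_T\ge c\,\V(r)$.
\end{enumerate}
\end{theorem}

Not knowing the rates therefore costs only a constant factor. The next lemma, proved in the appendix, makes the bound easier to compare with earlier ones.

\begin{lemma}
\label{lem:values}
\begin{enumerate}
\item[(a)] For every $r$ we have $\V(r)\le\sqrt{\log_2N\sum_t\min\{N,1/r_t\}}$.
\item[(b)] If all rates equal $p$, then $\V(r)=\Theta\big(\min\{T,\sqrt{T\ln(1+Np)/p}\}\big)$. For $p=0$ the ratio $\ln(1+Np)/p$ is read as $N$.
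\item[(c)] For every $N\ge4$ there is a sequence $r$ whose reversal $r'$ satisfies $\V(r)=\Omega(\ln\ln N)\,\V(r')$.
\end{enumerate}
\end{lemma}

Part (a) answers the question of \citet{KNV16}. Their bound has leading term of order $\sqrt{\ln N\sum_t1/r_t}$ and needs a lower bound on all rates, whereas ours allows any rates, including zero. Part (b) sharpens what was known even for a fixed and known rate $p$. For that case \citet{ACGM13} proved an upper bound of order $\sqrt{T\ln N\,(1-(1-p)^N)/p}$ and, for $p$ not too small, a lower bound of order $\sqrt{T/p}$. The logarithm in (b) is analogous to the one in the $\sqrt{T\alpha(1+\ln(N/\alpha))}$ bound of \citet{EECC23} for revealed feedback graphs with independence number $\alpha$. Part (c) explains the form of \eqref{eq:V}: no symmetric function of the rates gives the minimax regret up to constants.

The loss estimate is that of \citet{SBC13}; see \citet{SBCA14} for budgets that vary over time and are known to the player. Conditioning on the realized sample size is a classical device in survey sampling \citep{SSW92}. Defining $q_t$ through a link function and a normalizer follows \citet{AB10}, and the lower bound starts from the hidden arm construction of \citet{ACFS02}. Our additions are the use of this conditioning for side observations, the threshold update, and the characterization \eqref{eq:V}. The constants in Theorem \ref{thm:main} are not optimized. Section \ref{sec:ext} gives a simpler algorithm with a small constant but a weaker dependence on the rates.

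\section{Analysis}

The analysis rests on four lemmas. Let $\mathbb E_t$ denote expectation conditioned on the first $t-1$ rounds \emph{and on $M_t$}. Under this conditioning $q_t$, $\rho_t$, $\delta_t$, $U_t$, and $u_t$ are fixed. The first lemma eliminates the unknown rate.

\begin{lemma}
\label{lem:est}
For every arm $h$ we have $\Et{\hat\ell_t(h)}=\ell_t(h)$ and
\[
\Et{\hat\ell_t(h)^2}\le\frac1{q_t(h)+(1-q_t(h))\rho_t}\le\frac2{q_t(h)+\rho_t}.
\]
\end{lemma}

\begin{proof}
Given the past and $H_t$, a set $S\ni H_t$ is observed with probability $r_t^{|S|-1}(1-r_t)^{N-|S|}$. This depends only on $|S|$, so the feedback has the following property.
\begin{quote}
(U) Given the past, $M_t$ is independent of $H_t$. Given the past, $M_t$, and $H_t$, the set $O_t\setminus\{H_t\}$ is a uniformly random subset of size $M_t-1$ of the other arms.
\end{quote}
Hence $\Et{\II\{h\in O_t\}}=q_t(h)+(1-q_t(h))\rho_t$, which gives the mean and the first inequality. The second holds because this probability is at least $\max\{q_t(h),\rho_t\}$.
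\end{proof}

We measure progress with the convex functions
\[
G_t(x)=\int_0^1\big(x-u_t(z)\big)_+\,dz,
\]
which satisfy $G_t'(u_t(q))=q$ for $q\in(0,1)$. The second lemma shows that the movement of the thresholds pays for the variance of the estimates in all but the three lowest layers.

\begin{lemma}
\label{lem:step}
Fix $t$ and $h$, and let $q=q_t(h)$, $x=u_{t-1}(q)$, and $X=\hat\ell_t(h)$. Then
\[
\Et{G_t(x-X)}\le G_{t-1}(x)-q\,\ell_t(h)+\sum_{j=0}^{\min\{2,J\}}z_j\delta_t(j)+25z_0\big(U_t(0)-U_{t-1}(0)\big).
\]
\end{lemma}

\begin{proof}
Put $y(z)=x-u_{t-1}(z)$ and $D(z)=u_t(z)-u_{t-1}(z)$. We have $y(z)\ge0$ exactly when $z\le q$. Since $X\ge0$,
\[
G_{t-1}(x)=\int_0^qy\,dz,\qquad G_t(x-X)\le\int_0^q(y-X-D_+)_+\,dz+\int_0^1D_-\,dz.
\]
For $d\ge0$ there is the identity $(y-X-d)_+=y-X+(X-y)_+-\min\{d,(y-X)_+\}$. It yields
\begin{equation}
\label{eq:three}
G_t(x-X)-G_{t-1}(x)+qX\le\int_0^q(X-y)_+\,dz-\int_0^q\min\{D_+,(y-X)_+\}\,dz+\int_0^1D_-\,dz.
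\end{equation}
Let $k$ be the layer containing $q$. We treat the three integrals in turn.

For the first, fix $j\le k$ and put $\zeta=\min\{q,z_j\}$ and $b=b_{t-1}(j)$. For $z\le q$ in layer $j$,
\[
y(z)\ge u_{t-1}(\zeta)-u_{t-1}(z)\ge17b\log_2(\zeta/z)\ge b(1-z/\zeta).
\]
So layer $j$ contributes at most $\int_0^\zeta(X-b(1-z/\zeta))_+dz\le\zeta\min\{X,X^2/(2b)\}$. By Lemma \ref{lem:est}, the expectation of this is at most
\[
\min\Big\{\zeta,\frac{\zeta}{b(q+\rho_t)}\Big\}\le\min\Big\{z_j,\frac{z_j}{b(z_j+\rho_t)}\Big\}=z_j\delta_t(j),
\]
where we used $\zeta\le q$ and the fact that $z/(z+\rho_t)$ is non-decreasing. The first integral thus has expectation at most $\sum_{j=0}^kz_j\delta_t(j)$.

For the second, fix $3\le j\le k$ and let $z$ lie in layer $j-2$. Since $q>z_{j-1}$, we have
\[
y(z)\ge u_{t-1}(z_{j-1})-u_{t-1}(z_{j-2})\ge17.
\]
Put $\theta(z)=\log_2(z/z_{j-3})\in(0,1]$. No threshold decreases over time, and $U_t(j)-U_{t-1}(j)\ge\delta_t(j)$. Therefore
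\[
D(z)=(1-\theta(z))D(z_{j-3})+\theta(z)D(z_{j-2})\ge17\,\theta(z)\delta_t(j).
\]
As $\theta(z)\delta_t(j)\le1$, the integrand is at least $\theta(z)\delta_t(j)(17-X)$, whose expectation is at least $16\,\theta(z)\delta_t(j)$. By concavity, the integral of $\theta$ over layer $j-2$ is at least half the length of the layer, that is, at least $z_j/16$. The integrand is non-negative everywhere, so the second integral has expectation at least $\sum_{j=3}^kz_j\delta_t(j)$.

For the third, $D\ge0$ on $[z_0,1]$, while $D_-(z)\le17(U_t(0)-U_{t-1}(0))\log_2(z_0/z)$ on layer $0$. Moreover, $17\int_0^{z_0}\log_2(z_0/z)\,dz=17z_0/\ln2\le25z_0$.

The lemma follows from \eqref{eq:three} and $\Et X=\ell_t(h)$.
\end{proof}

The remaining two lemmas relate the thresholds to $\V$. The first is deterministic. Both are proved in the appendix.

\begin{lemma}
\label{lem:thresholds}
$U_T(J)\le3(J+1)+8\V(\rho)$.
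\end{lemma}

\begin{lemma}
\label{lem:rates}
$\E{\V(\rho)}\le18\,\V(r)$.
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:main}(a)]
Define
\[
\Phi_t=\min_{\lambda\in\mathbb R}\Big\{\sum_hG_t\big(\lambda-\hat L_t(h)\big)-\lambda\Big\}.
\]
The minimum in $\Phi_{t-1}$ is attained at $\lambda_t$, where the derivative is $\sum_hq_t(h)-1=0$. We use the same $\lambda_t$ to bound $\Phi_t$ and apply Lemma \ref{lem:step} to every arm. Since $Nz_j\le2^{j+1}$,
\begin{equation}
\label{eq:drift}
\Et{\Phi_t}\le\Phi_{t-1}-\sum_hq_t(h)\ell_t(h)+\sum_{j=0}^{\min\{2,J\}}2^{j+1}\delta_t(j)+50\big(U_t(0)-U_{t-1}(0)\big).
\end{equation}
The choice $\lambda=u_0(z_0)>0$ gives $\Phi_0\le17Nz_0/\ln2\le50=50U_0(0)$. At the other end, $G_T\ge0$ and $G_T(x)\ge x-u_T(1)$, so for every arm $h^\star$
\[
\Phi_T\ge-\hat L_T(h^\star)-34U_T(J).
\]
We also have $\sum_t\delta_t(j)\le U_T(j)\le U_T(J)$ for each $j$. Summing \eqref{eq:drift} over $t$ and using the unbiasedness of $\hat L_T(h^\star)$, we get
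\[
R_T\le(34+14+50)\,\E{U_T(J)}=98\,\E{U_T(J)}.
\]

Every non-empty phase contributes at least $1/\sqrt2$ to \eqref{eq:V}, so $\V(\rho)\ge\min\{T,J\}/\sqrt2$. If $T\ge J$, Lemma \ref{lem:thresholds} then gives $U_T(J)\le17\V(\rho)$. If $T<J$, we simply have $R_T\le T\le\sqrt2\,\V(\rho)$. In both cases
\begin{equation}
\label{eq:realized}
R_T\le1666\,\E{\V(\rho)},
\end{equation}
and Lemma \ref{lem:rates} gives the claim.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}(b)]
Take phases $I_j$ and numbers $\varepsilon_t$ that attain $\V(r)$, and put $\gamma_t=\varepsilon_t/256$. Under $\PP_0$ all losses are independent Bernoulli variables with mean $1/2$. Under $\PP_h$ the mean of $\ell_t(h)$ is changed to $1/2-\gamma_t$. Let $\PP$ be the law obtained by drawing $h^\star$ uniformly and then using $\PP_{h^\star}$. Under $\PP$ the expected regret relative to $h^\star$ is $\sum_t\gamma_t\PP(H_t\ne h^\star)$. We show that
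\begin{equation}
\label{eq:78}
\PP(H_t=h^\star)\le7/8\qquad\text{for all }t.
\end{equation}
By averaging, some fixed table of losses then has $R_T\ge\V(r)/2048$.

Let $\Lambda_t^h$ be the likelihood ratio of $\PP_h$ to $\PP_0$ on the player's history through round $t$. It is unchanged when $h\notin O_t$. Otherwise it is multiplied by $1+2\gamma_t$ if $\ell_t(h)=0$ and by $1-2\gamma_t$ if $\ell_t(h)=1$. Under $\PP_h$ the fifteenth power of this factor has mean
\[
\tfrac12(1+2\gamma_t)^{16}+\tfrac12(1-2\gamma_t)^{16}\le\cosh(32\gamma_t)\le e^{\varepsilon_t^2/128}\le1+\frac{\varepsilon_t^2}{100}.
\]
Given the past and $H_t$, arm $h$ is observed with probability at most $r_t+\II\{H_t=h\}$, independently of its loss. Set
\[
B_t^h=\frac1{100}\sum_{s\le t}\varepsilon_s^2\,\II\{H_s=h\},\qquad
Y_t^h=(\Lambda_t^h)^{15}\exp\Big(-B_t^h-\frac1{100}\sum_{s\le t}r_s\varepsilon_s^2\Big).
\]
Then $Y^h$ is a non-negative supermartingale under $\PP_h$ with $Y_0^h=1$. By Ville's inequality,
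\begin{equation}
\label{eq:ville}
\PP\big(\max_tY_t^{h^\star}>8\big)\le1/8.
\end{equation}

Let $A_t^h$ be the event that $Y_{t-1}^h\le8$ and $B_{t-1}^h\le1$. For $t\in I_j$ the constraints on $\varepsilon$ give $\sum_{s<t}r_s\varepsilon_s^2\le j+1$. Hence on $A_t^h$
\[
\Lambda_{t-1}^h\le\big(8e^{1+(j+1)/100}\big)^{1/15}\le\tfrac54\,2^{j/2}.
\]
Changing measure and using $N\ge2^{j+1}$, we obtain for $t\in I_j$
\begin{equation}
\label{eq:play}
\PP\big(H_t=h^\star,\ A_t^{h^\star}\big)=\frac1N\sum_h\mathbb E_0\Big[\Lambda_{t-1}^h\,\II\{H_t=h,\ A_t^h\}\Big]\le\frac{5\cdot2^{j/2}}{4N}\le\frac58.
\end{equation}

It remains to rule out that the player learns much about $h^\star$ by playing it. Suppose that $\max_tY_t^{h^\star}\le8$ and $B_T^{h^\star}>1$. Then $A_t^{h^\star}$ holds up to and including the first round on which $B_t^{h^\star}>1$. Consequently
\[
\frac1{100}\sum_t\varepsilon_t^2\,\II\{H_t=h^\star,\ A_t^{h^\star}\}>1.
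\]
The constraints also give $\sum_{t\in I_j}\varepsilon_t^2\le1/z_j\le N2^{-j}$. By Markov's inequality and \eqref{eq:play}, the last display has probability at most $\frac1{100}\cdot\frac54\sum_{j\ge0}2^{-j/2}<\frac18$. Together with \eqref{eq:ville}, this shows that $A_t^{h^\star}$ fails with probability at most $1/4$. Adding \eqref{eq:play} proves \eqref{eq:78}.
\end{proof}

\section{Easy Extensions}
\label{sec:ext}

The proof of \eqref{eq:realized} uses nothing about the feedback beyond property (U). This has several consequences.

\begin{enumerate}
\item \emph{A small constant.} Feed the same estimates to exponential weights, $q_t(h)\propto e^{-\eta_t\hat L_{t-1}(h)}$, with $\eta_t=\sqrt{\ln N/(N+\sum_{s<t}N/M_s)}$. For non-negative estimates and non-increasing $\eta_t$, Lemma 2 of \citet{SBC13} states that
\[
\sum_t\sum_hq_t(h)\hat\ell_t(h)-\hat L_T(h^\star)\le\frac{\ln N}{\eta_T}+\sum_t\frac{\eta_t}2\sum_hq_t(h)\hat\ell_t(h)^2.
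\]
Their Lemma 3 states that $\sum_hq_t(h)/(q_t(h)+(1-q_t(h))\rho_t)\le N/M_t$. Moreover, $\sum_t\eta_tN/(2M_t)\le\sqrt{\ln N\sum_tN/M_t}$, and $\E{N/M_t}=(1-(1-r_t)^N)/r_t$ because $M_t-1$ is binomial. Lemma \ref{lem:est} and Jensen's inequality now give
\[
R_T\le2\sqrt{\Big(N+\sum_{t=1}^T\frac{1-(1-r_t)^N}{r_t}\Big)\ln N},
\]
where a term with $r_t=0$ equals $N$. This short argument is already enough to remove the assumption of \citet{KNV16}.

\item \emph{Adaptive environments.} If $\ell_t$ and $r_t$ depend on the first $t-1$ rounds, then (U) and \eqref{eq:realized} remain valid. Since $z_j+\rho_t\ge M_t/N$, the Cauchy--Schwarz inequality gives $\V(\rho)\le\sqrt{J\sum_tN/M_t}$. Hence $R_T=O\big(\sqrt{\ln N\sum_t\E{\min\{N,1/r_t\}}}\big)$.

\item \emph{Other hidden graphs.} In the model of \citet{MS11}, playing an arm reveals its neighbors in a graph. \citet{CHK16} showed that if the graphs are adversarial and hidden, the regret can be $\Omega(\sqrt{NT})$ even when their independence numbers are bounded. Random labels remove this obstacle. Let the graphs be arbitrary undirected graphs on $N$ vertices, fixed in advance and never revealed, and assign the arms to the vertices by a fresh uniform permutation on each round. This covers, for example, preferential attachment and small-world graphs with random labels.

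Property (U) holds. By the Caro--Wei bound, $\E{N/M_t}=\sum_v1/(1+\deg_t(v))$ is at most the independence number $\alpha_t$ of the $t$-th graph. Let $\bar\alpha$ be the average of the $\alpha_t$. The phases with $1/z_j\le\bar\alpha$ contribute at most $\sum_j\sqrt{T/z_j}=O(\sqrt{T\bar\alpha})$ to $\V(\rho)$. There are at most $1+\log_2(N/\bar\alpha)$ other phases, and we bound them as in item 2. The result is $R_T=O\big(\sqrt{T\bar\alpha(1+\ln(N/\bar\alpha))}\big)$, which is the rate that \citet{EECC23} obtain when the graphs are revealed.
\end{enumerate}

\appendix

\section{Lemma \ref{lem:thresholds}}

\begin{proof}
We first show that for all $0\le j\le J$ and $0\le t\le T$ there is a time $0\le\tau\le t$ with
\begin{equation}
\label{eq:chain}
U_t(j)\le U_\tau(j-1)+3+4V_j(\{\tau+1,\dots,t\};\rho).
\end{equation}
Write $b_s=b_s(j)$ and $\delta_s=\delta_s(j)$. Let $g_s=U_t(j)-U_s(j)$ be the distance that threshold $j$ still has to travel after round $s$. Let $\tau$ be the largest $s\le t$ with $b_s\le1+g_s$. It exists because $b_0=1$. Then
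\begin{equation}
\label{eq:tau}
U_t(j)=U_\tau(j-1)+b_\tau+g_\tau\le U_\tau(j-1)+1+2g_\tau.
\end{equation}
If $\tau=t$, then $g_\tau=0$ and we are done. Otherwise $b_s>1+g_s\ge1$ for all $\tau<s\le t$. On these rounds the maximum in the update is attained by its first argument, so $g_{s-1}-g_s=\delta_s$. Put $g=g_{\tau+1}$. Since $g_\tau\le1+g$, by \eqref{eq:tau} it suffices to prove $V_j(\{\tau+1,\dots,t\};\rho)\ge g/2$. We may assume $g>0$.

Consider the rounds $s\in\{\tau+2,\dots,t\}$ with $g_{s-1}\ge g/2$. They form an initial segment of this range, and at its last round $g_s<g/2$. The sum $S$ of their $\delta_s$ therefore exceeds $g/2$. On each of them
\[
\delta_s(z_j+\rho_s)\le\frac1{b_{s-1}}\le\frac1{g_{s-1}}\le\frac2g.
\]
Set $\varepsilon_s=\delta_sg/(2S)\in[0,1]$ on these rounds and $\varepsilon_s=0$ elsewhere. Then $\sum_s\varepsilon_s=g/2$ and
\[
\sum_s\varepsilon_s^2(z_j+\rho_s)\le\frac{g^2}{4S^2}\cdot\frac{2S}g=\frac g{2S}\le1.
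\]
This proves \eqref{eq:chain}.

Apply \eqref{eq:chain} to $(J,T)$, then to $(J-1,\tau)$ with the resulting $\tau$, and so on down to $j=0$. As $U_\tau(-1)=0$, we get consecutive intervals $I_0,\dots,I_J$ with
\[
U_T(J)\le3(J+1)+4\sum_{j=0}^JV_j(I_j;\rho).
\]
Enlarging a set cannot decrease $V_j$, so the terms with $j<J$ sum to at most $\V(\rho)$. The last term is at most $V_{J-1}(\{1,\dots,T\};\rho)\le\V(\rho)$.
\end{proof}

\section{Lemma \ref{lem:rates}}

\begin{proof}
Call round $t$ poor if $\rho_t<r_t/2$, and let $n$ be the number of poor rounds. By the Chernoff bound and $N-1\ge1/(2z_0)$,
\[
\PP(\rho_t<r_t/2)\le e^{-(N-1)r_t/8}\le\frac1{1+r_t/(16z_0)}\le\frac{16z_0}{z_0+r_t}.
\]
Thus $\E n\le16m$, where $m=\sum_tz_0/(z_0+r_t)$.

Take phases and numbers $\varepsilon_t$ that attain $\V(\rho)$. On the rounds that are not poor we have $z_j+r_t\le2(z_j+\rho_t)$. The numbers $\varepsilon_t/\sqrt2$ on these rounds are therefore feasible for $r$, and these rounds contribute at most $\sqrt2\,\V(r)$. The poor rounds contribute at most $n$. By Cauchy--Schwarz they also contribute at most $\sum_j\sqrt{n/z_j}\le4\sqrt{n/z_0}$. Jensen's inequality gives
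\[
\E{\V(\rho)}\le\sqrt2\,\V(r)+16\min\big\{m,\sqrt{m/z_0}\big\}.
\]
Finally, put all rounds in phase $0$ and take $\varepsilon_t=\theta z_0/(z_0+r_t)$ with $\theta=\min\{1,(z_0m)^{-1/2}\}$. Then $\sum_t\varepsilon_t^2(z_0+r_t)=\theta^2z_0m\le1$, so $\V(r)\ge\theta m=\min\{m,\sqrt{m/z_0}\}$.
\end{proof}

\section{Lemma \ref{lem:values}}

\begin{proof}
(a) By Cauchy--Schwarz, $V_j(I;r)\le\big(\sum_{t\in I}1/(z_j+r_t)\big)^{1/2}$, and $1/(z_j+r_t)\le\min\{N,1/r_t\}$. A second application, over the $J$ phases, gives the claim.

(b) Put $a_j=1/(z_j+p)$ and $S=\sum_{j<J}a_j$, and note that $a_j\ge2/3$ for $j<J$. Here $V_j(I;r)=\min\{|I|,\sqrt{|I|a_j}\}$, so $\V(r)\le\min\{T,\sqrt{TS}\}$.

If $T\ge3S$, give phase $j$ at least $\lfloor Ta_j/S\rfloor\ge Ta_j/(2S)\ge a_j$ rounds. This yields $\V(r)\ge\sqrt{TS/2}$. If $T<3S$, give the phases $\lceil a_j\rceil\le2a_j$ rounds each, until either the rounds or the phases run out. This yields $\V(r)\ge\min\{T,S\}/\sqrt2\ge T/(3\sqrt2)$. Hence $\V(r)=\Theta(\min\{T,\sqrt{TS}\})$.

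If $p<z_0$, then $S=\Theta(N)$. Otherwise there are $\Theta(\ln(1+Np))$ indices $j<J$ with $z_j\le p$, each of which has $a_j=\Theta(1/p)$, and the remaining $a_j$ sum to at most $2/p$. In both cases $S=\Theta(\ln(1+Np)/p)$.

(c) Let $K=\lfloor\log_2J\rfloor$. For $s=1,\dots,K$, let block $s$ consist of $T_s=4^J2^{-s}p_s$ rounds with rate $p_s=z_{2^s}$. Let $r$ list the blocks in increasing order of $s$.

Divide block $s$ equally among the phases $2^{s-1}\le j<2^s$. Each receives an integer number $n_s=2^{1-s}T_s$ of rounds, and $2p_sn_s\ge1$. Since $z_j\le p_s$, the choice $\varepsilon_t=(2p_sn_s)^{-1/2}$ is feasible, and the phase contributes $\sqrt{n_s/(2p_s)}=2^{J-s}$. Therefore $\V(r)\ge K2^{J-1}$.

Now take any partition of the reversed sequence $r'$, and let $P_s$ be the set of phases that meet block $s$. Applying Cauchy--Schwarz as in (a), block $s$ contributes at most
\[
\Big(T_s\sum_{j\in P_s}\frac1{z_j+p_s}\Big)^{1/2}\le2^J\sqrt{2^{-s}w_s},\qquad\text{where }w_s=\sum_{j\in P_s}\min\{1,2^{2^s-j}\}.
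\]
Let $\sigma$ be the smallest $s$ for which $P_s$ contains some $j\le2^s$, and let $\sigma=K+1$ if there is none. For $s<\sigma$ we have $w_s\le1$. For $s=\sigma$ we have $w_s\le2^\sigma+2$. A block $s>\sigma$ precedes block $\sigma$, so $P_s\subseteq\{0,\dots,2^\sigma\}$ and $w_s\le2^\sigma+1$. Summing two geometric series gives $\V(r')=O(2^J)$. Since $K=\Theta(\ln\ln N)$, the claim follows.
\end{proof}

\end{document}
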